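# Converse theorems for the divergence-type errors of smooth Barron estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barron's histogram can be made continuous by passing to its frequency polygon or to a spline of higher degree. We determine the expected information divergence of such estimators on the unit cube, up to constant factors and an additive term $1/n$, for every density, every sample size $n$ and every uniform grid with at most $n$ cells. The result covers a class of local, shift-invariant, nonnegative smoothers that reproduce affine functions and use reflection at the boundary. None of them improves the order of the error of the polygon at any density. On the interval, they attain the known rate $n^{-3/4}$ in expected $\chi^2$-divergence if and only if the reflected square root of the density lies in the Besov space $B^{3/2}_{2,\infty}$. We also find the sharp exponents that compare the smoothed and unsmoothed estimators in information divergence. Finally, for $\lfloor n^\beta\rfloor$ cells on the interval, $0<\beta<1/2$, we show that almost sure $\chi^2$-consistency for all histogram-approximable densities requires a (nondecreasing) pseudo-count of order $\ln\ln n$ for the polygon, but of order $\ln n$ for the histogram.

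**Key Words:** Barron-type density estimators, frequency polygon, information divergence, $\chi^2$-divergence, lower bounds, strong consistency.

**AMS subject classification:** 62G07, 41A27.

## 1 Introduction

The density estimator of Barron (1988) is a histogram whose cells are equiprobable under a reference measure $\nu$ and receive one fictitious observation each. It is designed for the *information divergence* and the *$\chi^2$-divergence*,

$$D(f,g)=\int\Big(f\ln\frac fg-f+g\Big)\mathrm d\nu,\qquad \chi^2(f,g)=\int\frac{(f-g)^2}{g}\,\mathrm d\nu .$$

Its consistency was studied for the first criterion by Barron, Györfi and van der Meulen (1992). The second was treated by Györfi, Liese, Vajda and van der Meulen (1998), who obtained the rate $n^{-2/3}$.

Beirlant, Berlinet, Biau and Vajda (2002) replaced the histogram by its frequency polygon. They proved consistency in expectation under additional conditions on neighboring cells. They also proved that the expected $\chi^2$-divergence is $\mathrm O(n^{-3/4})$ when $1/f$, $f'$ and $f''$ are bounded, and they left open the case of splines and of several variables.

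These upper bounds do not tell which assumptions are needed, or whether another spline would do better. We answer both questions by a lower bound that holds at each individual density. Let $\nu$ be the Lebesgue measure on $]0,1[^d$. Let $f_{n,\varphi}$ be Barron's histogram with $m^d\le n$ cells, smoothed by a *profile* $\varphi$ as defined in Section 2, for instance a tensor product B-spline of any positive degree. Put

$$\mathcal K(f,t)=\inf_{g\in\mathcal G}\Big\{D(f,g)+t^4\int|\nabla^2\sqrt g|^2\,\mathrm d\nu\Big\},$$

where $\mathcal G$ is the set of positive densities whose extension by reflection is infinitely differentiable. Our main result (Theorem 3.1) is

$$\mathbf ED(f,f_{n,\varphi})+\frac1n\;\asymp\;\mathcal K\Big(f,\frac1m\Big)+\frac{m^d}{n}. \tag{1.1}$$

The constants depend only on $d$ and $\varphi$, and the density $f$ is arbitrary. Since $\varphi$ does not occur on the right, all profiles are equivalent to the polygon.

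In Section 4 we deduce the following statements, given here for $d=1$.

(a) The rate $n^{-3/4}$ is attainable, in either divergence, exactly when the second differences of the reflected $\sqrt f$ with step $t$ are $\mathrm O(t^{3/2})$ in $L_2$. No nonuniform density is estimated faster than $n^{-4/5}$.

(b) Let $R_\varphi$ and $R_B$ be the expected information divergences of the smoothed and unsmoothed estimators, minimized over $m$ and increased by $1/n$. Whenever both are at most one,

$$c\,R_B^{6/5}\le R_\varphi\le C\,R_B^{1/2},$$

uniformly in $f$ and $n$. Both exponents are optimal.

Section 3 also describes an effect of smoothing that expected errors do not reveal. Under the assumptions of Theorem 3.2, the number of fictitious observations per cell needed for almost sure $\chi^2$-consistency drops from order $\ln n$ to order $\ln\ln n$.

For the integrated squared error and smooth densities, polygons and related estimators were analyzed by Scott (1985), Hjort (1986), and Delicado and del Río (2003). Kerkyacharian and Picard (1993) characterized the $L_p$ rates of linear estimators by Besov spaces. The bias part of (1.1) is a strong converse inequality in the sense of Ditzian and Ivanov (1993). These works concern norms, whereas $D$ is not comparable to the square of a norm when $f$ may vanish or be unbounded. Smoothness of $\sqrt f$ is a familiar sufficient condition for Hellinger rates (see Birgé 2006). Passing from the Hellinger distance to $D$ usually requires conditions on likelihood ratios (see Kaji 2026), and we impose none.

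Our proof borrows two ideas: a discrete Bochner identity for the entropy, in the spirit of Caputo, Dai Pra and Posta (2009), and the integration by parts used for square roots by Lions and Villani (1995).

Section 2 defines the estimators and determines their bias. Section 3 proves (1.1) and treats consistency, and Section 4 treats rates. Three lemmas are proved in the appendix.

**Convention** Functions on the cube are extended to $\mathbb R^d$ so as to be even and 2-periodic in each coordinate. We write $\int$ for the mean over a period, which for such functions is the integral over the cube. The corresponding $L_2$ norm is $\|\cdot\|$, and $H(f,g)=\|\sqrt f-\sqrt g\|$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and $\varphi$, except in asymptotic statements about a fixed density. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2 Smooth Barron estimators

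### 2.1 Construction

Let $m\ge1$ be an integer, $h=1/m$ and $M=m^d$. For $j\in(\mathbb Z+\frac12)^d$, let $A_j$ be the cube of side $h$ centered at $hj$, and let $q_j$ be the average of $f$ on $A_j$. We identify sequences indexed by $j$ with step functions.

A *profile* is a measurable, compactly supported function $\varphi\ge0$ on $\mathbb R^d$ which is even in each coordinate, is bounded away from zero on a neighborhood of $[-\frac12,\frac12]^d$, and satisfies

$$\sum_{a\in\mathbb Z^d}\varphi(x-a)=1,\qquad\sum_{a\in\mathbb Z^d}a\,\varphi(x-a)=x,\qquad x\in\mathbb R^d. \tag{2.1}$$

Tensor products of centered B-splines of degree at least one are profiles. Define

$$B_mf=\sum_jq_j\mathbf 1_{A_j},\qquad Q_mf(x)=\sum_jq_j\,\varphi(mx-j).$$

Let $X_1,\dots,X_n$ be independent with density $f$, and let $N_j$ be the number of observations in $A_j$. The estimators are

$$f_{n,B}=\frac{M(N_j+1)}{n+M}\ \text{ on }A_j,\qquad f_{n,\varphi}=Q_mf_{n,B}. \tag{2.2}$$

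For $d=1$ and $\varphi(x)=(1-|x|)_+$, the latter is the smooth Barron estimator $f_{n,P}$ of Beirlant et al. (2002). Its flat end pieces are produced by the reflection.

Throughout, $T$ stands for either $B_m$ or $Q_m$. This operator is positive and preserves constants and integrals. Hence

$$Tf\ge cB_mf,\qquad H(Tf,Tg)\le H(f,g), \tag{2.3}$$

where the first inequality uses the lower bound on $\varphi$. By the triangle inequality, for every integrable $g\ge0$,

$$H(f,Tf)\le2H(f,g)+H(g,Tg). \tag{2.4}$$

Taking $g$ continuous shows that $H(f,Tf)\to0$ as $m\to\infty$.

### 2.2 Approximability

The integrand $\ell(x,y)=x\ln(x/y)-x+y$ of $D$ satisfies

$$(\sqrt x-\sqrt y)^2\le\ell(x,y)\le\frac{(x-y)^2}y=\big(1+\sqrt{x/y}\big)^2(\sqrt x-\sqrt y)^2. \tag{2.5}$$

We shall use the following substitute for the triangle inequality. If $g_1\le Ag_2$ with $A\ge1$, then

$$D(f,g_2)\le C_A\{D(f,g_1)+H^2(f,g_2)\}, \tag{2.6}$$

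and the same holds with $\chi^2$ in place of $D$. Indeed, (2.5) applies where $f\le e^2Ag_2$. Elsewhere $f>g_2$ and $f>e^2g_1$, so that

$$\ell(f,g_2)\le f\ln\frac{Af}{g_1}\le C_A\,\ell(f,g_1),\qquad\frac{(f-g_2)^2}{g_2}\le\frac{Af^2}{g_1}\le2A\frac{(f-g_1)^2}{g_1}.$$

For a periodic function $v$, let

$$\omega(v,t)=\sup_{|z|\le t}\|v(\cdot+z)-2v+v(\cdot-z)\|.$$

Fix a $C^\infty$ density $\zeta$ supported in the unit ball and even in each coordinate, and put $\zeta_t=t^{-d}\zeta(\cdot/t)$. Then

$$\begin{aligned}\omega(v,t)&\le4\|v-u\|+t^2\|\nabla^2u\|&&\text{for all smooth periodic }u,\\ \|v-u\|+t^2\|\nabla^2u\|&\le C\omega(v,t)&&\text{for }u=v*\zeta_t.\end{aligned} \tag{2.7}$$

The second line holds because $u-v$ and $\nabla^2u$ are the integrals of the second differences of $v$ against $\zeta_t/2$ and $\nabla^2\zeta_t/2$.

**Theorem 2.1.** *For every profile, every density $f$ and every $m\ge1$,*

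$$D(f,Q_mf)\asymp\mathcal K(f,h)\qquad\text{and}\qquad H(f,Q_mf)\asymp\omega(\sqrt f,h).$$

#### 2.2.1 Proof of the lower bounds

For $a\in\mathbb Z^d$, let $\kappa_a$ be the integral of $\varphi$ over the unit cube centered at $a$. Then $\kappa$ is a finitely supported probability distribution, even in each coordinate, which charges $0$ and the unit vectors $e_i$. The sequence of cell averages of $Q_mf$ is the convolution $\kappa q$. Therefore

$$\varepsilon:=H(q,\kappa q)\le H(f,Q_mf).$$

The next lemma shows that a sequence which is nearly invariant under $\kappa$ is close to a sequence with a smooth logarithm. Write $\delta_a\psi=\psi(\cdot+a)-\psi$, $\delta\psi=(\delta_{e_i}\psi)_i$ and $\delta^2\psi=(\delta_{e_i}\delta_{e_k}\psi)_{i,k}$.

**Lemma 2.1.** *The sequence $r=\sum_{i\ge0}2^{-i-1}\kappa^iq$ is positive, and $\psi=\ln r$ satisfies $|\delta\psi|\le C$ and*

$$H^2(q,r)+\int r\,\big(|\delta^2\psi|^2+|\delta\psi|^4\big)\le C\varepsilon^2 .$$

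The smooth function $\varphi*\zeta$ also satisfies (2.1). Put

$$g(x)=\sum_jr_j\,(\varphi*\zeta)(mx-j),\qquad g_0=Q_mr,$$

so that $g\in\mathcal G$. On $A_j$, both sums involve only indices $j+a$ with $|a|\le C$, and for these $r_{j+a}\asymp r_j$.

Let $\gamma_j$ be $|\delta\psi_j|^2$ plus the maximum of $|\delta^2\psi|$ over a sufficiently large fixed neighborhood of $j$. By Lemma 2.1, $\gamma$ is bounded and $\int r\gamma^2\le C\varepsilon^2$. Summing differences of $\psi$ and exponentiating gives

$$r_{j+a}=r_j\{1+a\cdot\delta\psi_j+\mathrm O(\gamma_j)\}.$$

By (2.1), both sums reproduce the affine part of this expansion exactly. Hence, on $A_j$,

$$g\asymp g_0\asymp r_j,\qquad h|\nabla g|\le Cr_j\sqrt{\gamma_j},\qquad|g-g_0|+h^2|\nabla^2g|\le Cr_j\gamma_j .$$

Since $|\nabla^2\sqrt g|\le|\nabla^2g|\,g^{-1/2}+|\nabla g|^2g^{-3/2}$, it follows that

$$H^2(g,g_0)+h^4\|\nabla^2\sqrt g\|^2\le C\int r\gamma^2\le C\varepsilon^2 .$$

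Also $H(Q_mf,g_0)\le H(q,r)\le C\varepsilon$. Thus

$$H(f,g)+h^2\|\nabla^2\sqrt g\|\le CH(f,Q_mf).$$

By (2.7), this gives $\omega(\sqrt f,h)\le CH(f,Q_mf)$.

Finally, $q\le2r$ implies $Q_mf\le2g_0\le Cg$. So (2.6) and (2.5) yield $D(f,g)\le CD(f,Q_mf)$, and hence $\mathcal K(f,h)\le CD(f,Q_mf)$. ■

#### 2.2.2 Proof of the upper bounds

Let $u$ be smooth, positive and periodic. Integration by parts gives $\int(\partial_iu)^4/u^2=3\int(\partial_iu)^2\,\partial_i^2u/u$. By the Cauchy–Schwarz inequality,

$$\int\frac{|\nabla u|^4}{u^2}\le C\|\nabla^2u\|^2 .$$

For each $x$ we have $Q_m(u^2)(x)=\mathbf Eu^2(x+Z)$, where $|Z|\le Ch$, the density of $Z$ is at most $M$, and $\mathbf EZ=0$ by (2.1). Put $\rho(x,z)=u(x+z)-u(x)-z\cdot\nabla u(x)$. Minkowski's inequality and the bound $\sqrt{u^2+y}-u\le y/(2u)$ give

$$\Big|\sqrt{Q_m(u^2)(x)}-u(x)\Big|\le Ch^2\frac{|\nabla u(x)|^2}{u(x)}+\Big(M\int_{|z|\le Ch}\rho^2(x,z)\,\mathrm dz\Big)^{1/2}.$$

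As $\|\rho(\cdot,z)\|\le|z|^2\|\nabla^2u\|$, we obtain

$$H\big(u^2,Q_m(u^2)\big)\le Ch^2\|\nabla^2u\|. \tag{2.8}$$

Take $u=\sqrt f*\zeta_h+\eta$ and let $\eta\downarrow0$. Then (2.4) and (2.7) give $H(f,Q_mf)\le C\omega(\sqrt f,h)$.

To pass to divergences we must control the peaks of $f$. Let $\|w\|_{p,j}$ be the $L_p$ norm for the uniform distribution on $A_j$, and let $\|w\|_{(p)}^2$ be the mean over $j$ of $\|w\|_{p,j}^2$. Let $\Pi$ be the orthogonal projection onto the functions that are affine on each cell.

**Lemma 2.2.** *Let $v\ge0$ be square integrable. Then*

$$\|v-\Pi v\|_{(p)}\le C\sum_{l\ge0}2^{ld(1/2-1/p)}\omega(v,2^{-l}h),\qquad2\le p\le\infty, \tag{2.9}$$

$$D(f,Tf)\le C_p\big\{H^2(f,Tf)+D(f,v^2)+\|v-\Pi v\|_{(p)}^2\big\},\qquad2<p<\infty, \tag{2.10}$$

*and, with $0/0=0$,*

$$\chi^2(f,Tf)\le C\Big\{H^2(f,Tf)+\int\frac{(\sqrt f-\Pi\sqrt f)^4}{B_mf}\Big\}. \tag{2.11}$$

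Let $g\in\mathcal G$. Apply (2.9) and (2.10) to $v=\sqrt g$, with a fixed $p>2$ such that $d(1/2-1/p)<2$. Using $\omega(v,t)\le t^2\|\nabla^2v\|$ and (2.4), we get

$$D(f,Tf)\le C\big\{D(f,g)+H^2(g,Tg)+h^4\|\nabla^2\sqrt g\|^2\big\}. \tag{2.12}$$

For $T=Q_m$, this and (2.8) give $D(f,Q_mf)\le C\mathcal K(f,h)$. ■

## 3 Expected error and consistency

**Theorem 3.1.** *For every profile, every density $f$, and all $m,n$ with $M=m^d\le n$,*

$$\mathbf ED(f,f_{n,\varphi})+\frac1n\asymp\mathcal K(f,h)+\frac Mn,\qquad\mathbf ED(f,f_{n,B})+\frac1n\asymp D(f,B_mf)+\frac Mn .$$

**Proof** Let $\hat f=Tf_{n,B}$. By Theorem 2.1 it suffices to compare $\mathbf ED(f,\hat f)+1/n$ with $D(f,Tf)+M/n$.

At a fixed point $x$ we have $\hat f=M(1+S)/(n+M)$, where $S=\xi_1+\dots+\xi_n$ and the $\xi_i\in[0,1]$ are i.i.d. with mean $Tf(x)/M$. With one more copy $\xi_0$, exchangeability gives

$$\mathbf E\xi_0\;\mathbf E\frac1{1+S}\le\mathbf E\frac{\xi_0}{\xi_0+S}\le\frac1{n+1}.$$

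(For the polygon this is Corollary 3.1 of Beirlant et al. 2002.) Thus $\mathbf E(1/\hat f)\le(1+M/n)/Tf$, and so

$$\mathbf ED(f,\hat f)\le D(f,Tf)+\frac Mn,\qquad1+\mathbf E\chi^2(f,\hat f)\le\Big(1+\frac Mn\Big)\big(1+\chi^2(f,Tf)\big). \tag{3.1}$$

In the other direction, $\mathbf E\hat f\le Tf+M/n$, and $\int f/Tf\le C$ by (2.3). Jensen's inequality gives

$$\mathbf ED(f,\hat f)\ge D(f,Tf)-CM/n.$$

It remains to prove that $M/n\le C\{\mathbf ED(f,\hat f)+1/n\}$. For each of the $M$ cells in the cube, put $Z_j=(n+M)\int_{A_j}\hat f\,\mathrm d\nu$ and $z_j=(n+M)\int_{A_j}f\,\mathrm d\nu$. Then

$$\mathbf ED(f,\hat f)\ge\mathbf EH^2(B_mf,B_m\hat f)\ge\frac1{2n}\sum_j\mathbf E\big(\sqrt{Z_j}-\sqrt{z_j}\big)^2 .$$

Let $\kappa_*$ be the least positive value of $\kappa$, with $\kappa_*=1$ if $T=B_m$. The variable $Z_j-1$ is a sum of $n$ i.i.d. terms with values in $\{0\}\cup[\kappa_*,1]$. Their mean $\pi_j$ is at least $\kappa_*\int_{A_j}f\,\mathrm d\nu$, and $\sum_j\pi_j=1$. All but at most $2/\kappa_*$ cells therefore satisfy $\pi_j\le\kappa_*/2$.

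Fix such a cell, drop the index, and let $\lambda=\mathbf EZ\ge1$. By the Cauchy–Schwarz inequality,

$$\mathbf E(\sqrt Z-\sqrt z)^2\ge\frac{(\mathbf E|Z-z|)^2}{2(\lambda+z)} .$$

If $|z-\lambda|\ge\lambda/2$, the right side is at least $1/20$. Otherwise $V=\operatorname{Var}Z\ge n\kappa_*\pi_j/2\ge\kappa_*^2\lambda/8$. Since $\mathbf E(Z-\lambda)^4\le3V^2+V$, Hölder's inequality gives

$$2\,\mathbf E|Z-z|\ge\mathbf E|Z-\lambda|\ge\frac{V^{3/2}}{(3V^2+V)^{1/2}}\ge c\sqrt\lambda .$$

In both cases the cell contributes at least $c$. Hence $\mathbf ED(f,\hat f)\ge c(M-2/\kappa_*)/n$. ■

**Remark 3.1.** By (2.3) and (2.6), $D(f,B_mf)\to0$ implies $D(f,Q_mf)\to0$, and likewise for $\chi^2$. Beirlant et al. (2002) use their conditions (2.14) and (2.21) only to obtain these implications. Both conditions can therefore be deleted from their consistency theorems.

We turn to almost sure consistency, for $d=1$. Let $\mathcal C$ be the class of *histogram-approximable* densities, those for which $\chi^2(f,B_mf)\to0$ as $m\to\infty$. This is the property that Györfi et al. (1998) derive from their assumption of approximating partitions.

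For the rest of this section we allow a *pseudo-count* $b_n\ge1$ with $b_nm_n/n\to0$. That is,

$$f_{n,B}=\frac{m_n(N_j+b_n)}{n+b_nm_n}\quad\text{on }A_j,$$

and $f_{n,P}$ is the polygon of $f_{n,B}$. These estimators are at least $1-\mathrm o(1)$ times those in (2.2). By (3.1) and Remark 3.1, both are consistent in expected $\chi^2$-divergence on $\mathcal C$ when $m_n\to\infty$.

**Theorem 3.2.** *Let $d=1$ and $m_n=\lfloor n^\beta\rfloor$ with $0<\beta<1/2$. Let $b_n\ge1$ be nondecreasing, with $b_nm_n/n\to0$. Then*

(i) *$\chi^2(f,f_{n,P})\to0$ a.s. for every $f\in\mathcal C$ if and only if $\liminf b_n/\ln\ln n>0$;*

(ii) *$\chi^2(f,f_{n,B})\to0$ a.s. for every $f\in\mathcal C$ if and only if $\liminf b_n/\ln n>0$.*

**Proof** Necessity is contained in the following lemma.

**Lemma 3.1.** *If the lower limit in* (i) *or* (ii) *is zero, then there is $f\in\mathcal C$ for which the corresponding $\chi^2$-divergence has upper limit $\infty$ a.s.*

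For sufficiency, let $f\in\mathcal C$. The ordinary histogram converges a.s. in $L_1$ whenever $m_n\to\infty$ and $m_n/n\to0$ (Devroye and Györfi 1985, Chapter 3). The same then holds for either estimator $\hat f_n$, so a.s. $f^2/\hat f_n\to f$ in measure. It is enough to show that this sequence is a.s. uniformly integrable. The sequence $f^2/B_mf$ is uniformly integrable, since it converges in $L_1$ by Scheffé's lemma.

Let $Y=m(N_j+b)/n$ on $A_j$, with $b\ge1$, and let $0<\tau\le1/2$. Writing $\lambda=\mathbf EN_j$, we have $B_mf/Y\le\lambda$ on $A_j$. The event $Y<\tau B_mf$ requires $\lambda>b/\tau$ and $N_j<\lambda/2$, and the latter has probability at most $e^{-\lambda/8}$. Therefore

$$\mathbf E\int\frac{f^2}Y\,\mathbf 1_{\{Y<\tau B_mf\}}\le16\,e^{-b/(16\tau)}\int\frac{f^2}{B_mf}. \tag{3.2}$$

Along any sequence for which these bounds are summable, $f^2/Y$ is a.s. uniformly integrable. In case (ii) they are summable over $n$ for small $\tau$, and $f_{n,B}\ge Y/2$ eventually.

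In case (i), let $Y_k$ be built from the first $2^k$ observations, with $4m_{2^{k+1}}$ cells and $b=b_{2^k}$. The bounds (3.2) are summable over $k$ for small $\tau$. Let $2^k\le n<2^{k+1}$. An observation within distance $1/(4m_n)$ of $x$ has weight $\xi_i\ge1/4$ in the polygon at $x$, wherever the cell edges lie. Hence $f_{n,P}\ge cY_k$ for all these $n$, which completes the proof. ■

**Remark 3.2.** Sufficiency in (ii) is a routine use of Chernoff's bound, and we do not claim it as new. Lemma 3.1 shows in particular that Barron's choice $b_n=1$ is not strongly consistent on $\mathcal C$, with or without smoothing.

## 4 Rate of convergence

We return to the estimators (2.2), in any dimension. Put

$$R_\varphi=R_\varphi(f,n)=\frac1n+\min_{m^d\le n}\mathbf ED(f,f_{n,\varphi}),$$

and define $R_B$ in the same way from $f_{n,B}$. By Theorem 3.1, $R_\varphi\asymp R_{\varphi'}$ for any two profiles, uniformly in $f$ and $n$.

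**Theorem 4.1.** *Let $\varphi$ be a profile and $0<s\le2$. For every density $f$, the following are equivalent:*

(i) *$\omega(\sqrt f,t)=\mathrm O(t^s)$ as $t\to0$;*

(ii) *$\mathbf ED(f,f_{n,\varphi})=\mathrm O(n^{-2s/(2s+d)})$ for some choice of $m_n$ with $m_n^d\le n$.*

*If $s>d/2$ or $(s,d)=(2,4)$, they are also equivalent to*

(iii) *$\mathbf E\chi^2(f,f_{n,\varphi})=\mathrm O(n^{-2s/(2s+d)})$ for some choice of $m_n$ with $m_n^d\le n$.*

*For every other pair $(s,d)$, some density satisfies* (i) *but not* (iii). *Finally, $\liminf n^{4/(4+d)}R_\varphi(f,n)>0$ unless $f=1$ a.e.*

**Proof** *Converse statements.* By (2.7), $\omega^2(\sqrt f,t)\le C\mathcal K(f,t)$. By Theorem 3.1, the optimal $m$ satisfies $m^d\le CnR_\varphi$ and $\mathcal K(f,1/m)\le CR_\varphi$. Since $\omega$ is nondecreasing,

$$\omega^2\big(\sqrt f,(CnR_\varphi)^{-1/d}\big)\le CR_\varphi. \tag{4.1}$$

Under (ii), this gives $\omega(\sqrt f,t_n)=\mathrm O(t_n^s)$ along $t_n=cn^{-1/(2s+d)}$, and (i) follows by monotonicity. It also gives the implication

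$$\omega(\sqrt f,t)\ge ct^s\ \text{ for }t\le1\quad\Longrightarrow\quad R_\varphi\ge c'n^{-2s/(2s+d)}. \tag{4.2}$$

If $f$ is not uniform, then $\sqrt f$ has a nonzero Fourier coefficient at a nonzero frequency, so $\omega(\sqrt f,t)\ge ct^2$. This proves the last assertion. Moreover, (iii) implies (ii) by (2.5).

*Direct statements.* Assume (i) and take $m_n=\lfloor n^{1/(2s+d)}\rfloor$. By (3.1) it suffices to show that the bias is $\mathrm O(h^{2s})$. Theorem 2.1 gives $H^2(f,Q_mf)=\mathrm O(h^{2s})$.

Put $w=\sqrt f-\Pi\sqrt f$. By (2.9), $\|w\|_{(p)}=\mathrm O(h^s)$ whenever $d(1/2-1/p)<s$. Taking $p$ close to 2 and $v=\sqrt f$ in (2.10) proves (ii).

If $s>d/2$ we may take $p=\infty$. Since $\|w\|_{2,j}^2\le q_j$, we have $\int w^4/B_mf\le\|w\|_{(\infty)}^2$, and (2.11) proves (iii).

If $(s,d)=(2,4)$, then $\nabla^2\sqrt f\in L_2$ by (2.7). On the unit cube of $\mathbb R^4$, the Gagliardo–Nirenberg inequality states that $\|w\|_4^2\le C\|w\|_2\|w\|_{W^{2,2}}$. After scaling, and by Poincaré's inequality,

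$$\|w\|_{4,j}^4\le Cq_jh^4\|\nabla^2\sqrt f\|_{2,j}^2 .$$

Again (2.11) proves (iii).

*Counterexample.* In the remaining cases either $s=d/2<2$, and we put $a_l=1$, or $s<d/2$, and we put $a_l=l^{-2}$. Let $t_l=2^{-l}$ and $x_l=(1/l,\frac12,\dots,\frac12)$. For $l_0$ large, let $\sqrt f$ be proportional to

$$\sum_{l\ge l_0}a_l\,t_l^{s-d/2}\,\zeta\Big(\frac{x-x_l}{t_l}\Big).$$

The supports $S_l$ of the bumps are disjoint and have probabilities $\mu_l\asymp a_l^2t_l^{2s}$. Condition (i) holds because

$$\omega(\sqrt f,t)\le C\sum_la_lt_l^s\min(1,t^2/t_l^2)=\mathrm O(t^s).$$

Suppose that (iii) holds, and put $t=n^{-1/(2s+d)}$. Theorem 3.1 gives $h\ge ct$ and $h^4\le C\omega^2(\sqrt f,h)\le Ct^{2s}$.

Consider the indices $l$ with $t^{6/5}\le t_l\le t^{11/10}$. Their number and their size are both of order $\ln n$. For large $n$ they satisfy $\mu_l\ge1/n$. The distance from $S_l$ to the other bumps and to the boundary is at least $c/l^2$, which is much larger than $h$. Hence $\mathbf Ef_{n,\varphi}\le2M\mu_l$ on $S_l$. As $\int_{S_l}f^2\,\mathrm d\nu\ge c\mu_l^2t_l^{-d}$, Jensen's inequality gives, summing over these indices,

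$$\mathbf E\chi^2(f,f_{n,\varphi})\ge\sum_l\mu_l\big\{c(h/t_l)^d-2\big\}\ge ct^{2s}\sum_la_l^2(t/t_l)^{d-2s}.$$

The last sum tends to infinity in both cases, which contradicts (iii). ■

**Corollary 4.1.** *Let $d=1$, and let $f$ be nonuniform and twice continuously differentiable, with $1/f$, $f'$ and $f''$ bounded. For every profile and either divergence, the expected error minimized over $m\le n$ has exact order $n^{-4/5}$ if $f'(0+)=f'(1-)=0$, and exact order $n^{-3/4}$ otherwise.*

**Proof** The second difference of $v=\sqrt f$ with step $t$ equals $2v'(0+)(t-|x|)+\mathrm O(t^2)$ for $|x|\le t$. It has the analogous form near 1, and is $\mathrm O(t^2)$ elsewhere. Thus $\omega(v,t)\asymp t^2$ in the first case and $\omega(v,t)\asymp t^{3/2}$ in the second. Apply Theorem 4.1 and (4.2). ■

**Remark 4.1.** By Theorem 4.1, the rate $n^{-3/4}$ tolerates finitely many corners of $\sqrt f$, and hence double zeros of $f$. It does not tolerate simple zeros. For $f(x)=6x(1-x)$ we have $\omega(\sqrt f,t)\asymp t$, so the exact order is $n^{-2/3}$.

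We now determine how much smoothing can gain or lose.

**Theorem 4.2.** *For every profile, every density $f$ and every $n$,*

$$R_B\le CR_\varphi^{(d+4)/(2d+4)}\ \text{ if }R_\varphi\le1,\qquad R_\varphi\le CR_B^{1/(d+1)}\ \text{ if }R_B\le1 .$$

*Neither exponent can be increased.*

**Proof** Let $R=R_\varphi\le1$. Theorem 3.1 provides $m$ and $g=u^2\in\mathcal G$ with $M\le\min(n,C_0nR)$ and $D(f,g)+h^4\|\nabla^2u\|^2\le CR$. Since $\|u\|=1$, we have $\|\nabla u\|^2=-\int u\Delta u\le C\|\nabla^2u\|$. For an integer $k\ge1$, Poincaré's inequality then gives

$$H^2(g,B_{km}g)\le C(h/k)^2\|\nabla u\|^2\le Ck^{-2}\sqrt R .$$

By (2.12) and Theorem 3.1, provided $k^dM\le n$,

$$R_B\le C\big(k^{-2}\sqrt R+k^dR\big).$$

The choice $k=\max\{1,\lfloor(C_0R)^{-1/(2d+4)}\rfloor\}$ is admissible and proves the first inequality.

Now let $R=R_B\le1$, and choose $m$ with $M\le\min(n,C_0nR)$ and $D(f,B_mf)\le CR$. The densities $B_mf$ and $Q_{km}B_mf$ agree except within distance $Ch/k$ of the faces of the cells $A_j$. This set has the same probability under both, and that probability is at most $C/k$. By (2.4),

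$$H^2(f,Q_{km}f)\le C(R+1/k).$$

Refining a partition does not increase the bias in information divergence, so $D(f,B_{km}f)\le CR$. By (2.6) and (3.1), $R_\varphi\le C(1/k+k^dR)$. Take $k=\max\{1,\lfloor(C_0R)^{-1/(d+1)}\rfloor\}$.

For $f(x)=1+\frac12\cos\pi x_1$ we have $R_\varphi\le Cn^{-4/(d+4)}$, while $D(f,B_mf)\ge cm^{-2}$ gives $R_B\ge cn^{-2/(d+2)}$. For $f=2\cdot\mathbf 1_{\{x_1\le1/2\}}$ the choice $m=2$ gives $R_B\le C/n$, while (4.2) with $s=1/2$ gives $R_\varphi\ge cn^{-1/(d+1)}$. These examples show that the exponents are optimal. ■

**Remark 4.2.** Our lower bounds concern a fixed nonnegative profile with reflection at the boundary. They do not cover signed smoothers, other boundary corrections or data-dependent partitions.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

Convolution with $\kappa$ does not increase $H$, so $H(q,\kappa^iq)\le i\varepsilon$. By the joint convexity of $H^2$,

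$$H^2(q,r)\le\sum_i2^{-i-1}i^2\varepsilon^2=3\varepsilon^2,\qquad H(r,\kappa r)\le\varepsilon .$$

From $2r=q+\kappa r$ we get $\kappa r\le2r$. Thus $r_{j+a}\le2r_j/\kappa_a$ whenever $\kappa_a>0$. Since $r\not\equiv0$, it is positive, and $\delta_a\psi$ is bounded for these $a$. With $L=\kappa-I$, (2.5) gives

$$\int\frac{(Lr)^2}r\le6\varepsilon^2 .$$

Write $r^a=r(\cdot+a)$, and consider the finite quantity

$$\Gamma=\sum_{a,b}\kappa_a\kappa_b\int\ell\Big(r^{a+b},\frac{r^ar^b}r\Big)=\sum_{a,b}\kappa_a\kappa_b\int\Big(r^{a+b}\,\delta_a\delta_b\psi-r^{a+b}+\frac{r^ar^b}r\Big).$$

Translate the first term by $-a-b$ and use the symmetry of $\kappa$. Its total is $\int r\,L^2\psi=\int Lr\,L\psi$. The other two terms give $\int\{(\kappa r)^2/r-r\}=\int(Lr)^2/r$. Hence

$$\Gamma=\int\frac{(Lr)^2}r+\int Lr\,L\psi. \tag{5.1}$$

Each integrand in $\Gamma$ equals $r^{a+b}(z-1+e^{-z})$, where $z=\delta_a\delta_b\psi$ is bounded. Therefore

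$$\int r\,(\delta_a\delta_b\psi)^2\le C\Gamma\qquad\text{whenever }\kappa_a\kappa_b>0. \tag{5.2}$$

Since $L\psi=-\frac12\sum_a\kappa_a\delta_a\delta_{-a}\psi$, we also have $\int r(L\psi)^2\le C\Gamma$. The Cauchy–Schwarz inequality in (5.1) now gives $\Gamma\le6\varepsilon^2+C\varepsilon\sqrt\Gamma$. Thus $\Gamma\le C\varepsilon^2$, and (5.2) yields $\int r|\delta^2\psi|^2\le C\varepsilon^2$.

Finally, let $a=e_i$ and $y=\delta_a\psi$, so that $\delta_ar=r(e^y-1)$. Summation by parts, $r^a\asymp r$ and the Cauchy–Schwarz inequality give

$$c\int ry^4\le\int y^3\,\delta_ar=-\int r^a\,\delta_a(y^3)\le C\Big(\int r(\delta_ay)^2\Big)^{1/2}\Big(\int ry^4\Big)^{1/2}.$$

Hence $\int ry^4\le C\varepsilon^2$. ■

### 5.2 Proof of Lemma 2.2

Let $\Pi_l$ be the projection $\Pi$ for cells of side $2^{-l}h$. Poincaré's inequality, applied twice, gives $\|u-\Pi_lu\|\le C(2^{-l}h)^2\|\nabla^2u\|$ for smooth $u$. By (2.7), $\|v-\Pi_lv\|\le C\omega(v,2^{-l}h)$.

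The function $w_l=\Pi_{l+1}v-\Pi_lv$ is affine on each of $2^{(l+1)d}$ subcubes of $A_j$. So $\|w_l\|_{\infty,j}\le C2^{ld/2}\|w_l\|_{2,j}$, and by interpolation

$$\|w_l\|_{(p)}\le C2^{ld(1/2-1/p)}\|w_l\|.$$

Summing over $l$ proves (2.9).

Choose $A=A(d)\ge1$ such that $\|\Pi v\|_{\infty,j}\le A\|v\|_{2,j}$ for all $v$. The function $g_1=\min(v^2,4A^2B_mf)$ is at most $C\,Tf$, and

$$D(f,g_1)\le D(f,v^2)+\int f\ln_+\frac{v^2}{4A^2B_mf}.$$

By (2.6), it suffices for (2.10) to bound the last integral. On a cell with $q_j>0$, put

$$w=(v-A\sqrt{q_j})_+,\qquad\eta_j=\|v-\Pi v\|_{p,j}+A\|v-\sqrt f\|_{2,j},\qquad\Psi=\ln_+\frac{v^2}{4A^2(q_j+\eta_j^2)}.$$

Then $\|w\|_{p,j}\le\eta_j$, and cells with $\eta_j=0$ contribute nothing. The integrand is at most $f\Psi+f\eta_j^2/q_j$, and the second term has cell average $\eta_j^2$.

Where $\Psi>0$ we have $v\le2w$ and $e^\Psi\le w^2/\eta_j^2$. With $\theta=p/2-1$, Young's inequality gives

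$$\theta f\Psi\le\ell(f,v^2)+v^2(e^{\theta\Psi}-1)\le\ell(f,v^2)+4w^p\eta_j^{2-p}.$$

The last term has cell average at most $4\eta_j^2$. The mean of $\eta_j^2$ over $j$ is at most $2\|v-\Pi v\|_{(p)}^2+2A^2D(f,v^2)$. This proves (2.10).

For (2.11), use (2.5) where $f\le\max(4A^2B_mf,Tf)$. Elsewhere $|\Pi\sqrt f|\le\sqrt f/2$, so

$$\frac{(f-Tf)^2}{Tf}\le\frac{f^2}{Tf}\le C\frac{(\sqrt f-\Pi\sqrt f)^4}{B_mf}.\qquad■$$

### 5.3 Proof of Lemma 3.1

The density will have a sequence of gaps, each containing a thin peak that the sample occasionally misses.

*Construction.* For the polygon, let $n_k=2^k$ and $\sigma_k=m_{n_k}$. For the histogram, fix an integer $N\ge2$ with $N(1/\beta-2)\ge2$, let $\sigma_k$ be the $k^N$-th prime, and let $n_k$ be the first $n$ with $m_n=\sigma_k$. In this case $\ln n_k\asymp\ln k$.

In both cases the hypothesis and the monotonicity of $b_n$ give $b_{n_k}/\ln k\to0$ along a subsequence $k_i$. From now on $k$ ranges over the union of the blocks $[k_i/2,k_i]$. On this set

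$$w_k=(b_{n_k}/\ln k)^{1/2}\to0,\qquad\sum_k\frac1k=\infty.$$

We discard finitely many indices whenever convenient.

Since $\sum1/\sigma_k<\infty$, we can place intervals $I_k$ from left to right in $]0,1/2[$, each at distance at least $|I_k|$ from the others and from 0. For the polygon, $|I_k|=4/\sigma_k$. For the histogram, $I_k$ is a cell of the partition into $\sigma_k$ cells.

Put $\varepsilon_k=(\ln k)/(2n_k)$. Let $S_k\subset I_k$ be an interval of length $\varepsilon_k/(w_k\sigma_k)$, which is $\mathrm o(1/\sigma_k)$. It is centered in $I_k$ for the polygon, and starts at the left end of $I_k$ for the histogram. Let $f=w_k\sigma_k$ on $S_k$ and $f=0$ on $I_k\setminus S_k$. Elsewhere let $f$ be the constant that makes it a density. This constant lies in $[1/2,2]$.

*Divergence.* Let $E_k$ be the event that none of $X_1,\dots,X_{n_k}$ falls in $S_k$. Then $\mathbf P(E_k)=(1-\varepsilon_k)^{n_k}\ge1/k$. As the $S_k$ are disjoint, $\mathbf P(E_k\cap E_l)\le\mathbf P(E_k)\mathbf P(E_l)$ for $k\ne l$. By the second-moment form of the Borel–Cantelli lemma, infinitely many $E_k$ occur a.s.

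On $E_k$, the estimator at time $n_k$ is at most $b_{n_k}\sigma_k/n_k$ on $S_k$. Since $\int_{S_k}f^2\,\mathrm d\nu=w_k\sigma_k\varepsilon_k$, its error satisfies

$$1+\chi^2\ge\frac{w_k\varepsilon_kn_k}{b_{n_k}}=\frac1{2w_k}\longrightarrow\infty .$$

*Approximability.* The boundary of $\{f>0\}$ is countable, so $\int f/B_mf$, the total length of the cells of positive probability, tends to $\nu(f>0)$. By Scheffé's lemma, $f/B_mf\to\mathbf 1_{\{f>0\}}$ in $L_1$. For each $K$, the density $f$ is bounded outside $\bigcup_{k\ge K}S_k$. Thus $f\in\mathcal C$ will follow from

$$\lim_{K\to\infty}\ \sup_m\sum_{k\ge K}U_k(m)=0,\qquad U_k(m)=\int_{S_k}\frac{f^2}{B_mf}\,\mathrm d\nu. \tag{5.3}$$

The cells meeting $S_k$ have total length at most $|S_k|+2/m$, so

$$U_k(m)\le\varepsilon_k+2w_k\sigma_k/m. \tag{5.4}$$

Consider first the density built for the polygon. Suppose that $1/m\ge2|I_k|$, and take a cell meeting $I_k$. For every other gap that it meets, the cell contains an adjacent gap-free interval of the same length, and these intervals are disjoint. So at least a quarter of the cell is free of gaps, and $B_mf\ge1/8$ on it. Hence $U_k(m)\le8\sigma_k\varepsilon_k$, which is summable. The remaining indices satisfy $\sigma_k<8m$. Since $\sigma_k$ grows geometrically, (5.4) bounds their contribution by $\sum_{k\ge K}\varepsilon_k+C\sup_{k\ge K}w_k$. This proves (5.3).

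Now consider the density built for the histogram. Suppose that the prime $\sigma_k$ does not divide $m$. The left end of $I_k$ is then at distance at least $1/(m\sigma_k)$ from every multiple of $1/m$, so $B_mf\ge1/(2\sigma_k)$ on the cell containing it. If $|S_k|\le1/(m\sigma_k)$, this cell contains $S_k$, and $U_k(m)\le2\sigma_k^2\varepsilon_k$. Otherwise (5.4) gives $U_k(m)\le3\sigma_k\varepsilon_k$. Both bounds are summable, because

$$\sigma_k^2\varepsilon_k\le\sigma_k^{2-1/\beta}\ln k\le k^{-2}\ln k.$$

Finally, the distinct prime divisors of $m$ have sum at most $m$. By (5.4), the indices with $\sigma_k\mid m$ contribute at most $\sum_{k\ge K}\varepsilon_k+2\sup_{k\ge K}w_k$. This proves (5.3) in the second case. ■
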